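# Spatial Hypothesis Pruning for Fixed-Horizon POMDP Planning: Guarantees Independent of Scene Size, and the Block Size They Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for pruning data association hypotheses usually charge the posterior weight that is discarded. In a large scene, keeping that weight small can require exponentially many hypotheses. We analyze spatial pruning, which cuts the scene into blocks and plans in each block with its own hypotheses. The setting is a lattice POMDP with horizon $T$, bounded rewards, interactions of bounded range, Poisson objects, and finite-valued hidden agent variables such as pose errors. Actions may steer sensors and move objects, and no mixing or weak coupling is assumed. We prove three results. First, if an arbitrarily small random fraction of the objects and agent variables is disclosed, blocks of a size independent of the scene lose at most $\epsilon$ per site against the optimal centralized policy without disclosures. Second, if the agents have no hidden variables, no disclosure is needed. The guarantee then holds against the optimal value at a slightly higher object density, and at the same density outside a small set of densities. In both cases the number of hypotheses is linear in the size of the scene. Third, our block size is a tower of exponentials of height about $T$, and for the first result this is unavoidable. There are planar instances with hidden agent variables in which the first action must use data from that far away.

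## I. INTRODUCTION

Consider a fleet of robots working among many objects that look alike. Each robot decides where to look and what to pick up, without knowing which object produced which measurement. The ambiguities interlock. Resolving one at the east wall may resolve its neighbor, and so on across the building. An optimal planner therefore reasons about joint association hypotheses for the entire scene.

Barenboim, Lev-Yehudi and Indelman [1] bounded the effect of pruning such hypotheses on the value function in terms of the discarded weight. They list scalability among the remaining problems. The obstacle is that independent ambiguities multiply. Even for two scans of a sparse Poisson scene, a list that retains a fixed share of the posterior has size exponential in the volume [2].

The natural alternative is to keep separate hypotheses for separate regions and to ignore the links between them. We ask whether this can be guaranteed for closed-loop planning, with regions that do not grow with the scene. In a fully observed problem the answer is easy, because physical influence travels a bounded distance in $T$ steps. Inference has no such speed limit. Accurate local estimates of individual objects are not enough either. The value of a sensing action depends on what can be inferred later, which is a joint property of many hidden variables.

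For lattice models with bounded-range interactions and a fixed horizon, our contributions are as follows.

(a) We show that blocks of bounded size are near-optimal per site once a small random fraction of the hidden items is *tagged*, that is, disclosed. The benchmark is the optimal centralized policy without tags. The loss is also certified by bounds computed block by block (Theorem 1).

(b) When the agents have no hidden variables, we remove the tags. The price is a small shift in object density, or a small exceptional set of densities (Theorem 2).

(c) We deduce that linearly many hypotheses suffice. For finite alphabets, linear planning time suffices as well (Corollary 1).

(d) We show that the block size in (a) must grow as a tower of exponentials in the horizon. The height of the tower matches our upper bound up to an additive iterated logarithm (Theorem 3).

The loss is measured per site, so the results concern large scenes with many agents. They are theoretical, and the worst-case constants are far from practical. All proofs are in the supplementary material at the end of the paper.

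## II. RELATED WORK

Planning with explicit association hypotheses was developed in [3]. Later work gave bounds for a disambiguation objective [4], asymptotic guarantees [5], and the value bounds of [1]. These methods maintain joint hypotheses. General POMDP guarantees depend on the number of states [6] or on a likelihood-ratio bound [7], and both typically grow exponentially with the number of objects.

Spatial clustering has long been used in tracking [8], [9]. Block particle filters have dimension-free error bounds under weak interaction [10]. Fan, Wee and Yang [11] studied local approximation of the posterior of a matching between two point sets on the line. In control, local policies are known to be near-optimal for fully observed networked MDPs [12], [13].

The closest earlier result is due to El Alaoui and Montanari [14]. They showed that on amenable graphs, revealing a small random fraction of the labels makes posterior marginals locally computable, for almost every revealing rate. We take from them the idea that revealed variables can outweigh a boundary. Their problem is static. Theorem 1 is a counterpart for sequential decisions that affect later observations, and Theorem 3 shows how much more locality then costs.

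We also use the shifted grids of Hochbaum and Maass [15]. Our simulated objects resemble the decoys used to validate database searches [16]. The lower bound uses the planar code and its tolerance to erasures [17], [18], together with multiplication of shared secrets in the spirit of [19].

## III. PRELIMINARIES

Let $\Lambda\subset\mathbb Z^d$ be a set of $n$ sites, each holding an agent. Sites outside $\Lambda$ carry nothing. Write $N_k(i)$ for the $\ell_\infty$ ball of radius $k$ around $i$. For a set $B$, write
$$B^{(k)}=\{i\in B: N_k(i)\subset B\}.$$
The parameters of a model are $d$, a horizon $T$, a range $D\ge1$, a mean occupancy bound $\mu$, and an alphabet size $Q$.

**State.** Site $i$ carries $\xi_i=(\omega_i,W_i)$. The *agent variable* $\omega_i$ takes at most $Q$ values and can encode, for example, discretized pose errors. The collection $W_i$ of *objects* with home $i$ is a Poisson process with intensity $\nu_i$ of total mass at most $\mu$. An object encodes its initial state and all of its motion and sensor noise, which may be continuous. A false alarm is an object that is detected once. All $\omega_i$ and $W_i$ are independent.

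**Observations and actions.** At each time $t=1,\dots,T$, every site receives an observation. The planner then chooses $a_t=(a_{i,t})_{i\in\Lambda}$, with each $a_{i,t}$ in a finite set. The observation at site $i$ has two parts:

- a reading $o_{i,t}(\omega,a_{<t})$;
- an unlabeled multiset, to which each object $x$ with home in $N_D(i)$ contributes either nothing or one measurement $h_{i,t}(x,\omega,a_{<t})$.

Both $o_{i,t}$ and $h_{i,t}$, including the outcome "nothing", depend on $\omega$ and the actions only through $N_D(i)$.

**Reward.** Site $i$ earns a total reward $r_i(\xi,a_{1:T})\in[-1,1]$, which depends on $\xi$ and the actions only through $N_D(i)$. Let $V^*$ be the maximum of $\mathbb E\sum_i r_i$ over centralized policies, which see all past observations at all sites.

All spaces are standard Borel. All maps are measurable and known, and they may vary arbitrarily with $i$ and $t$. The range $D$ must cover motion over the whole horizon. Since actions and horizon are finite, optimal deterministic policies exist.

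### A. Hypotheses and tags

An *item* is an agent variable or an object. The *past* of an item at time $t$ is a specified function of the item. It determines the item's home and its earlier pasts, and observations up to time $t$ depend on the item only through it. We write $\omega^t$ for the pasts of the agent variables.

With *tags at rate $\alpha$*, each item is tagged independently with probability $\alpha$. A tagged item reports its past at every time, under a persistent label. A transponder or a position fix plays this role. The benchmark $V^*$ never uses tags.

An *association hypothesis* is a partition of the measurements, and of any tagged objects, according to their source. The belief is a mixture indexed by these hypotheses.

## IV. PLANNING WITH SPATIALLY PRUNED HYPOTHESES

Partition $\mathbb Z^d$ by a grid of cubes of side $L$. Let $\ell(k)$ be the number of sites of $\Lambda$ that lie in no $B^{(k)}$, where $B$ ranges over the cubes. Averaging over translations of the grid shows that, for each $k$, some translation has
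$$\ell(k)\le 2dkn/L. \tag{1}$$

For each cube $B$ we define two POMDPs. In both, the planner controls the actions in $B$, receives the observations in $B^{(D)}$, and earns the rewards in $B^{(D)}$. These depend only on the state and actions in $B$.

- In the *pruned* POMDP $\bar M_B$, the planner also receives the tags in $B$, if there are any. Its optimal value is $\bar V_B$.
- In the *disclosed* POMDP $M_B^+$, there are no tags, but $\xi_j$ is revealed at the start for every $j\in B\setminus B^{(2D)}$. Its optimal value is $V_B^+$.

**Algorithm 1: Spatially pruned planning.**

1. For each cube $B$ that meets $\Lambda$, solve $\bar M_B$ and $M_B^+$.
2. In each cube, execute the optimal policy of $\bar M_B$. Only hypotheses about that cube's measurements are maintained.
3. Report
$$V^-=\sum_B\bar V_B-\ell(D),\qquad V^+=\sum_BV_B^++\ell(D).$$

## V. MATHEMATICAL ANALYSIS

The two reported numbers certify the policy for any block size.

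**Proposition 1.** *Algorithm 1 earns at least $V^-$ in the full system, and $V^*\le V^+$.*

The main question is whether this certificate closes at a block size that does not depend on $n$. Write $\exp^{(T)}$ for the $T$-fold exponential.

**Theorem 1.** *For all $\epsilon,\alpha\in(0,1)$ there is $R=R(\epsilon,\alpha,T,d,D,\mu,Q)$ such that, for every model with these parameters and every grid, tags at rate $\alpha$ give*
$$V^+-V^-\le\epsilon n+4\ell(R). \tag{2}$$
*For fixed $d$, we may take $R\le\exp^{(T)}(P)$, where $P$ is polynomial in $1/\epsilon$, $1/\alpha$, $T$, $D$, $\mu$ and $\log Q$.*

By (1), cubes of side $\lceil 2dR/\epsilon\rceil$, suitably translated, lose at most $5\epsilon$ per site. This side length does not depend on $n$, on the action and measurement spaces, or on the noise levels.

The proof replaces the optimal policy one stage at a time, starting from the last. At each stage, everything a large cube needs from outside can be expressed as short advice about its boundary. The cube lists all possible advice. It tests each candidate on the rare neighborhoods that happen to be fully tagged, and follows the best one. This enlarges the radius on which the remaining objective depends, so the preceding stage needs a much larger cube.

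When $Q\ge2$, tags cannot simply be dropped. Take $\Lambda=\{1,\dots,n\}$, $T=1$ and uniform bits $\omega_i$. Let $o_1=\omega_1$, let $o_i=\omega_i\oplus\omega_{i-1}$ for $i>1$, and reward the guess $a_i=\omega_i$. Then $V^*=n$. An untagged block away from site 1 earns only $1/2$ per site, since flipping all its bits preserves its data.

### A. Pruning without tags

Association ambiguity behaves differently. If the agents have no hidden variables, the planner can simulate extra objects and mix their measurements into the real ones. This produces a slightly denser scene in which a random fraction of the objects is tagged.

Replace each $\nu_i$ by $\rho\nu_i$, and regard all values as functions of the density $\rho$.

**Theorem 2.** *Let $Q=1$ and use no tags. Put $\kappa=\mu(2D+1)^d$. For all $\epsilon,\eta\in(0,1)$ there is $R=R(\epsilon,\eta,T,d,D,\mu)$ such that every model and every grid satisfy*
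$$V^-(\rho)\ge V^+(\rho+\eta)-(\epsilon+2\kappa\eta)n-4\ell(R)\qquad\text{for all }\rho\in[0,1], \tag{3}$$
*and*
$$\int_0^1\big(V^+(\rho)-V^-(\rho)\big)\,d\rho\le\big(\epsilon+2(1+\kappa)\eta\big)n+4\ell(R). \tag{4}$$

Without tags, $V^-\le V^*\le V^+$. Hence, if the right side of (4) is at most $\zeta^2n$, the loss is at most $\zeta n$ outside a set of densities of measure at most $\zeta$. That set may depend on the model and the grid. Because $\mu$ is arbitrary, the theorem covers crowded scenes in which feasible associations connect the entire workspace.

### B. Number of hypotheses and running time

**Corollary 1.** *Fix $L$, $\epsilon$ and the model parameters, and put $M=1+\lceil 2L^dT\mu(2D+1)^d/\epsilon\rceil$. There is a policy of value at least $V^--2\epsilon n$ that maintains at most $M^M$ association hypotheses per cube.*

*Suppose also that actions, readings, measurements and, if tags are used, objects take boundedly many values per site. Suppose that the model can be sampled and evaluated at unit cost. Then a policy of expected value at least $V^--3\epsilon n$ can be computed in expected time $O(n)$.*

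Combined with either theorem, this gives $O(n)$ hypotheses in total at any fixed horizon and accuracy.

### C. The tower is necessary

Let $m_0=1$ and $m_{k+1}=2^{m_k}$.

**Theorem 3.** *For every $T\ge2$ there is a model with $d=2$, $D=1$, $\mu=0$ and $Q\le(16T)^{3T}$ that has the following property. Let tags have rate $\alpha\le1/24$. Every policy whose first action at each site uses only observations and tags at distance less than $m_T$ has value at most $V^*-n/11$. This holds even if all its later actions are centralized.*

In particular, Algorithm 1 needs $L>m_T$ on this model to lose less than $1/11$ per site. For these parameters and fixed $\epsilon$ and $\alpha$, Theorem 1 gives a tower of height $T+O(\log^*T)$. So the height is determined up to that additive term.

Theorem 3 concerns the distance over which information must be used. It is not a lower bound on running time. It relies on hidden agent variables, and so does not apply to the setting of Theorem 2.

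## VI. CONCLUSIONS

For fixed-horizon lattice POMDPs with bounded-range interactions, spatial pruning has guarantees that do not deteriorate with the size of the scene. It needs sparse tags in general. It needs none when the agents have no hidden variables, provided a small density shift or exceptional set is allowed. In the general model, the required block size is a tower of exponentials in the horizon. The certificate $V^+-V^-$ can identify instances in which small blocks already suffice.

We do not know whether the exceptional densities in Theorem 2 can be removed, or whether the tower is necessary when $Q=1$.

## SUPPLEMENTARY MATERIAL

We use the standard restriction, marking and superposition properties of Poisson processes [20]. Write $n_B=|\Lambda\cap B|$.

### A. Proof of Proposition 1

In the full system, the policy of cube $B$ receives exactly the data of $\bar M_B$. The sites of $B^{(D)}$ therefore earn $\bar V_B$. Each of the other $\ell(D)$ sites earns at least $-1$.

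For the upper bound, fix an optimal centralized policy. A planner in $M_B^+$ can sample the state outside $B$ from the prior. An observation at $i\notin B^{(D)}$ involves no state in $B^{(2D)}$, so the planner can compute it. It can thus run the centralized policy, and the rewards in $B^{(D)}$ have their original law. Their expected sum is at most $V_B^+$. Each remaining site earns at most $1$. ∎

### B. Replacing one stage

**Lemma 1.** *Fix a time $t$, numbers $p,\delta\in(0,1)$ and an integer $R\ge D$. For $i\in\Lambda$, let $F_i(\xi,a_{1:t})\in[-1,1]$ depend on its arguments only through $N_R(i)$. Put*
$$\chi=(2R+4D+1)^d,\qquad K=\frac{(1+\mu)\chi}{\delta},\qquad q=p^K,\qquad c_0=\log Q+T\mu(2D+1)^d,$$
$$L'=\left\lceil 2d(R+4D)\,\frac{1+\chi c_0q^{-2}}{\delta^2}\right\rceil .$$
*There are a grid of side $L'$ and a rule for choosing $\hat a_t$ with the following properties. In each cube, the rule uses only that cube's observations, earlier actions, tags at rate $p$, and independent coins. For every deterministic policy without tags that generates $a_1,\dots,a_t$,*
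$$\mathbb E\sum_iF_i(\xi,a_{<t},\hat a_t)\ge\mathbb E\sum_iF_i(\xi,a_{<t},a_t)-5\delta n .$$

*Proof.* Put $\theta=2d(R+4D)/L'$. By (1), choose the grid so that $\ell(R+4D)\le\theta n$. Fix a cube $B$, and call $I_B=\Lambda\cap B^{(R+4D)}$ its core.

**Step 1: short advice suffices.** Call the following items *inner*: the objects with home in $B^{(2D)}$, and the variables $\omega_j$ with $j\in B^{(4D)}$. All other items are *outer*. For $i\in I_B$, the function $F_i$ depends only on inner items and on actions in $B$.

For a fixed sequence $\beta$ of actions in $B$ before time $t$, let $Y^\beta$ consist of:

1. the pasts $\omega_j^t$ for $j\in B\setminus B^{(4D)}$;
2. the readings, and the multisets of measurements of inner objects, that the sites of $B^{(D)}$ would receive up to time $t$ under $\beta$.

The second part is determined by the first part and the inner items.

Every other part of every observation is a function of outer items and actions. Indeed, inner objects are measured only in $B^{(D)}$. Readings outside $B^{(D)}$ involve no inner $\omega_j$. A measurement of an outer object involves $\omega$ only within distance $2D$ of its home, and hence outside $B^{(4D)}$.

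By induction on time, the event $\{a_{<t}|_B=\beta\}$ is therefore determined by $Y^\beta$ and the outer items. On that event, so is $a_t$.

For an action profile $c$ in $B$, define
$$\Psi(Y^\beta,\beta,c)=\mathbb E\Big[\sum_{i\in I_B}F_i(\xi,\beta,c)\,\Big|\,Y^\beta\Big].$$
Conditioning also on the outer items does not change this expectation. The reason is that, given the first part of $Y^\beta$, the outer items are independent of the inner ones.

Let $c(y,\beta)$ maximize $\Psi(y,\beta,\cdot)$, using versions defined for all $y$. Let $c^*=c(Y^\beta,\beta)$, evaluated at the realized $\beta$. Summing over the finitely many $\beta$ gives
$$\mathbb E\sum_{i\in I_B}F_i(\xi,a_{<t},a_t)\le\mathbb E\sum_{i\in I_B}F_i(\xi,a_{<t},c^*). \tag{5}$$

The cube does not observe $Y^\beta$. However, within $B^{(D)}$, outer objects are measured only outside $B^{(3D)}$. Define a *guess* to consist of values for the first part of $Y^\beta$, together with a subset of the measurements in $B^{(D)}\setminus B^{(3D)}$ to delete.

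Each guess $m$ turns the cube's data into a candidate for $Y^\beta$, and hence into an action $c^m$. Let $m^*$ be the first guess, in a fixed ordering, that gives the true $Y^\beta$. Then $c^{m^*}=c^*$.

Let $\mathcal M_B$ be the set of guesses. A site receives at most $T\mu(2D+1)^d$ measurements in expectation, so
$$\sum_B\mathbb E\log|\mathcal M_B|\le c_0\,\ell(4D)\le c_0\theta n. \tag{6}$$

**Step 2: local conditional values.** Call an object *seen* if it has produced a measurement by time $t$. Let $\mathcal G$ be generated by $\omega^t$, $a_{<t}$ and the pasts of the seen objects. The observations, the sets $\mathcal M_B$, the actions $c^m$ and the guess $m^*$ are all $\mathcal G$-measurable.

Fix a value of $\omega^t$ and a global action sequence before time $t$. Let $U$ be the set of possible objects that would produce no measurement under them. Whether the policy plays this sequence is determined by the pasts of the objects outside $U$.

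Given $\mathcal G$, therefore, the unseen objects form a Poisson process with the prior intensity restricted to $U$. The agent variables and the seen objects are completed independently from their pasts.

It follows that
$$f_i(c)=\mathbb E[F_i(\xi,a_{<t},c)\mid\mathcal G]$$
is a known function, independent of the policy, of $c$ and the following data:

- the pasts of the seen objects with home in $N_R(i)$;
- the values of $\omega^t$ and $a_{<t}$ on $N_{R+2D}(i)$.

The second entry suffices to determine the part of $U$ with home in $N_R(i)$.

**Step 3: observable samples of these values.** For $i\in I_B$, list the agent variables in $N_{R+2D}(i)$ and the objects that have produced a measurement in $N_{R+D}(i)$. Let $k_i$ be the length of this list. It is $\mathcal G$-measurable.

All listed items have their homes in $N_{R+2D}(i)$. Thus $\mathbb Ek_i\le(1+\mu)\chi$, and Markov's inequality gives $\mathbb P(k_i>K)\le\delta$.

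Let $E_i$ be the event that all listed items are tagged. The cube can recognize this event. It first checks the tags of the agent variables. It then computes the measurements that tagged objects have produced in $N_{R+D}(i)$, and checks that they exhaust the observed multisets. On $E_i$ it knows $k_i$ and, by Step 2, the function $f_i$.

If $E_i$ occurs and $k_i\le K$, set $J_i=1$ with probability $p^{K-k_i}$, using a fresh coin. In all other cases set $J_i=0$. Then
$$\mathbb E[J_i\mid\mathcal G]=q\,\mathbf 1\{k_i\le K\}.$$
Given $\mathcal G$, the $J_i$ are independent within each of the $\chi$ residue classes modulo $2R+4D+1$, because their neighborhoods are disjoint.

**Step 4: choosing a guess.** Define
$$S(m)=\sum_{i\in I_B}\mathbf 1\{k_i\le K\}f_i(c^m),\qquad \hat S(m)=\frac1q\sum_{i\in I_B}J_if_i(c^m).$$
The cube can compute $\hat S$. Its rule is to play $c^{\hat m}$, where $\hat m$ maximizes $\hat S$.

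Given $\mathcal G$, the difference $\hat S(m)-S(m)$ is a sum of centered terms, each lying in an interval of length at most $1/q$. Apply Hölder's inequality across the residue classes and Hoeffding's lemma within them. For every $\gamma>0$, this gives
$$\mathbb E\big[e^{\gamma(\hat S(m)-S(m))}\mid\mathcal G\big]\le\exp\!\Big(\frac{\chi\gamma^2n_B}{8q^2}\Big).$$
By Jensen's inequality,
$$\mathbb E\Big[\max_m\big(\hat S(m)-S(m)\big)\,\Big|\,\mathcal G\Big]\le\frac{\log|\mathcal M_B|}{\gamma}+\frac{\chi\gamma n_B}{8q^2}.$$

We have $S(\hat m)\ge\hat S(m^*)-\max_m(\hat S(m)-S(m))$ and $\mathbb E\hat S(m^*)=\mathbb ES(m^*)$. Sum over cubes, use (6), and optimize $\gamma$ to obtain
$$\sum_B\mathbb E\big[S(m^*)-S(\hat m)\big]\le\frac nq\sqrt{\frac{\chi c_0\theta}{2}}\le\delta n. \tag{7}$$

The choice $\hat m$ depends only on $\mathcal G$, the coins, and the tag indicators of agent variables and seen objects. It is thus conditionally independent of $\xi$ given $\mathcal G$. Hence $\mathbb EF_i(\xi,a_{<t},c^{\hat m})=\mathbb Ef_i(c^{\hat m})$, and the same holds for $m^*$.

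Core sites with $k_i>K$ cost at most $2\delta n$. Sites outside the cores cost at most $2\theta n\le2\delta n$. Together with (5) and (7), this proves the lemma. ∎

### C. Proof of Theorem 1

**A local policy for any model.** Put $\delta=\epsilon/(5T)$, and define $p$ by $(1-p)^T=1-\alpha$. Then $p\ge\alpha/T$.

Tags at rate $\alpha$ can be represented as the union of $T$ independent layers of tags at rate $p$. The planner does this by assigning each tagged item a nonempty set of layers, drawn from the appropriate conditional law.

Start with $F_i^T=r_i$ and $R_T=D$. For $t=T,\dots,1$, apply Lemma 1 to $F^t$ with radius $R_t$, using layer $t$. This gives a rule $\hat a_t$ with cubes of side $L_t$. Define
$$F_i^{t-1}(\xi,a_{<t})=\mathbb E\big[F_i^t(\xi,a_{<t},\hat a_t)\big],$$
where the expectation is only over layer $t$ and the coins of that stage.

An action of the rule uses data within distance $L_t$. Those data depend on the state and earlier actions within a further distance $D$. So $F^{t-1}$ has radius
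$$R_{t-1}=R_t+L_t+D.$$

Apply the inequalities of Lemma 1 along an optimal deterministic policy. They telescope to
$$\mathbb E\sum_iF_i^0\ge V^*-5T\delta n=V^*-\epsilon n. \tag{8}$$
The layers are independent, so the left side is the value of the policy that uses $\hat a_t$ at every stage.

**Closing the certificate.** Fix a cube $B$ of the grid in Algorithm 1. Form a model on $\Lambda\cap B$ that retains the observations and rewards in $B^{(D)}$ and discards the others.

For each $j\in B\setminus B^{(2D)}$, modify this model as follows. Append $\omega_j$ to the first reading at $j$. Let each object with home $j$ append its full description to its first-time measurement at $j$, creating that measurement if necessary. For these items, take the past to be the whole item.

The new model has the same parameters, and its optimal value is at least $V_B^+$. Its observations in $B^{(2D)}$ are unmodified. By (8), it has a local policy of value at least $V_B^+-\epsilon n_B$.

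In $\bar M_B$, run the stage-$t$ rule of this policy in every $L_t$-cube contained in $B^{(2D)}$. Act arbitrarily elsewhere. Couple the two runs using the same state, tags and coins.

Put $s_0=D$ and $s_t=s_{t-1}+D+L_t$. If the actions before time $t$ agree on $B^{(s_{t-1})}$, the observations up to time $t$ agree on $B^{(s_{t-1}+D)}\subset B^{(2D)}$. The actions at time $t$ then agree on $B^{(s_t)}$.

The rewards therefore agree on $B^{(R)}$, where $R=s_T+D=R_0+D$. This gives
$$\bar V_B\ge V_B^+-\epsilon n_B-2\,|\Lambda\cap B\setminus B^{(R)}| .$$
Summing over $B$ and using $\ell(D)\le\ell(R)$ proves (2).

**Size of $R$.** The formula for $L'$ gives $R_{t-1}\le\exp(P_0R_t^d)$, where $P_0\ge1$ is polynomial in the parameters listed in the theorem. Put $w_t=2dP_0R_t^d$. Then
$$w_{t-1}\le2dP_0\,e^{w_t/2}\le e^{w_t}.$$
Hence $R\le w_0\le\exp^{(T)}(2dP_0D^d)$. ∎

### D. Proofs of Theorem 2 and Corollary 1

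*Proof of Theorem 2.* Take $R$ from Theorem 1 with occupancy bound $2\mu$ and tag rate $\eta/2$.

In $\bar M_B$ at density $\rho$, let the planner sample *decoy* objects with intensities $\eta\nu_i$, $i\in B$. Since $Q=1$, it can compute their measurements from its own actions. It adds these to the observed multisets.

The combined objects form the model at density $\rho+\eta$. Given the combined objects, each is independently a decoy with probability $\eta/(\rho+\eta)\ge\eta/2$. The planner can therefore supply tags at rate $\eta/2$, and run the optimal tagged policy for the denser model. Tags on the constant agent variables are simulated by coins.

The real reward at $i$ equals its reward in the denser model unless some decoy has its home in $N_D(i)$. This has probability at most $\kappa\eta$. So the planner loses at most $2\kappa\eta n_B$ against the tagged value, and the optimal policy of $\bar M_B$ does no worse. Now (2) gives (3).

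The function $V^+$ is continuous in $\rho$, because the finite Poisson laws are continuous in total variation. Also $|V^+|\le n$. Therefore
$$\int_0^1\big(V^+(\rho)-V^+(\rho+\eta)\big)\,d\rho=\int_0^\eta V^+-\int_1^{1+\eta}V^+\le2\eta n .$$
Integrating (3) proves (4). ∎

*Proof of Corollary 1.* Let a cube switch to fixed actions once its measurements and tagged objects number more than $M$. By Markov's inequality, this has probability at most $\epsilon$. It costs at most $2\epsilon n_B$. Until then there are at most $M^M$ partitions.

With finite alphabets, the deterministic policies capped in this way form a set $\Pi$ of bounded size. Simulate each of them $s$ times and choose the best average. Rewards lie in $[-n_B,n_B]$, so the maximal inequality used in Step 4 bounds the expected loss by $n_B\sqrt{2\log|\Pi|/s}$. A constant $s$ makes this at most $\epsilon n_B$. At most $n$ cubes meet $\Lambda$. ∎

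### E. Proof of Theorem 3

The construction is a chain of locks. A long strip hides a secret from the tags. Knowing that secret in time unlocks the secrets of the narrower strips inside it.

Let $\mathbb F$ be a field of characteristic two with $8T\le|\mathbb F|<16T$.

**Cells.** A *cell* is a rectangle of sites whose corners have even coordinates. It is designated horizontal or vertical.

- Its *edges* are the sites $(x,y)$ with $x+y$ even.
- Its *vertices* are the (odd, even) sites if it is horizontal, and the (even, odd) sites if it is vertical.

An edge is incident to the vertices of the cell that are its nearest lattice neighbors. This gives a grid graph with dangling edges at two opposite ends, called the first and second end. For a horizontal cell these are the left and right ends.

A level-$k$ cell is $2m_k-1$ sites wide and $2m_{k+1}-1$ sites long. For $k\ge1$, cut it transversally into $m_{k+1}/m_{k-1}$ *children*. These are level-$(k-1)$ cells of the other orientation, separated by single lines of sites. A child's length is its parent's width, and its edges are among the parent's edge sites. A level-$0$ cell has two edges and one vertex.

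Let $\Lambda$ be a horizontal cell of level $T-1$ whose first end is at $x=0$. At every level, the cells partition the (even, even) sites of $\Lambda$. There are $N=m_{T-1}m_T\ge n/4$ such sites.

For an $\mathbb F$-valued function $f$ on the edges of a cell, let $\partial f(v)$ be its sum over the edges at $v$. Let $\operatorname{fl}(f)$ be its sum over the first end. Call $f$ a *cycle* if $\partial f=0$. A *crossing* is a simple path from the first end to the second. Its indicator is a cycle with $\operatorname{fl}=1$.

If $f$ is a cycle of a parent and $f'$ is a cycle of one of its children, then
$$\langle f,f'\rangle:=\sum_{e\in\text{child}}f_ef'_e=\operatorname{fl}(f)\operatorname{fl}(f'). \tag{9}$$

To see this, take any parent vertex inside the child's rectangle. Its incident edges form a child cycle with $\operatorname{fl}=0$, and this cycle pairs to zero with $f$. Adding multiples of such cycles to $f'$ removes all transversal edges of the child, leaving a combination of straight crossings. Each straight crossing is a cross-section of the parent, and so pairs with $f$ to give $\operatorname{fl}(f)$.

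**The POMDP.** Each cell $C$ has a hidden edge function $g^C$. Each cell below the top also has hidden edge functions $y^C$ and $u^C$, with $u^C=0$ on the second end. All other entries are independent and uniform in $\mathbb F$.

The variable $\omega_e$ collects the entries at site $e$. There are at most $3T$ of them, so $Q\le(16T)^{3T}$. A tag reveals all of $\omega_e$ at time 1.

An action at an edge site is a pair in $\mathbb F^2$. Write $(a^k,b^k)$ for the actions at time $T-k$.

At time 1, the readings are:

- $\partial g^C$ and $\partial y^C$ at the vertices of every cell, where defined;
- $g^C_e+u^C_e$ at the first-end edges of every cell below the top;
- $g^\Lambda_e$ at the first-end edges of the top cell, which we call the *anchor*.

Now let $C$ be a level-$k$ cell with $k<T-1$, and let $C'$ be its parent. Assign each edge $e$ of $C$ to one incident vertex $v(e)$. At time $T-k$, each vertex $v$ of $C$ reports
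$$\partial u^C(v)+\sum_{e:\,v(e)=v}\big(g^{C'}_e+a^{k+1}_e\big)\big(y^C_e+b^{k+1}_e\big). \tag{10}$$

An (even, even) site $e$ in a level-$0$ cell $C$ earns $1$ if $a^0_e=g^C_e$. All other rewards are zero. The model has $D=1$.

**The optimal value is $N$.** The planner learns $\operatorname{fl}(g^\Lambda)$ from the anchor. Suppose it knows $\operatorname{fl}(g^{C'})$ for a level-$(k+1)$ cell $C'$.

It chooses $a^{k+1}$ on $C'$ with the same $\partial$ and $\operatorname{fl}$ as $g^{C'}$. On each child $C$, it chooses $b^{k+1}$ with the same $\partial$ as $y^C$. By (9), the products in (10) sum to zero over $C$.

Summing (10) over the vertices therefore reveals $\operatorname{fl}(u^C)$. The first-end readings then reveal $\operatorname{fl}(g^C)$. At level $0$, this value and $\partial g^C$ determine $g^C$. So every reward is collected.

**Tags rarely block a cell.** Suppose a level-$k$ cell has no crossing made of untagged edges. By planar duality [21], a self-avoiding dual path of tagged edges then joins its two long sides. That path has at least $m_k$ edges. Counting its initial segments bounds the probability by
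$$m_{k+1}3^{m_k-1}\alpha^{m_k}=\tfrac13(6\alpha)^{m_k}.$$
For $k=0$ this is simply a union bound over two edges. When $\alpha\le1/24$, these bounds sum over $k$ to at most $1/9$.

**A wrong first claim is not repaired.** Half of the reward sites lie in children of $\Lambda$ that are contained in $\{x\ge m_T\}$. Fix such a site $e_0$, and let
$$e_0\in C_0\subset C_1\subset\dots\subset C_{T-1}=\Lambda$$
be its chain of cells.

Condition on the policy's random seed and on the set of tagged sites. Suppose every $C_k$ has an untagged crossing $\gamma_k$. Define
$$\sigma_0=g^{C_0}_{e_0}+a^0_{e_0},\qquad \sigma_k=\langle g^{C_k}+a^k,\gamma_{k-1}\rangle\quad(k\ge1).$$
The site $e_0$ is rewarded exactly when $\sigma_0=0$.

Add $\lambda\gamma_{T-1}$ to $g^\Lambda$, where $\lambda\in\mathbb F$. Among the tags and the time-1 readings, only the anchor changes. By the restriction on the policy, its first actions on $C_{T-2}$ are unchanged. By (9), $\sigma_{T-1}$ increases by $\lambda$. Hence
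$$\mathbb P(\sigma_{T-1}=0)=1/|\mathbb F|. \tag{11}$$

Next fix $k<T-1$, and put $\varphi=g^{C_{k+1}}+a^{k+1}$. Define a transformation $\Phi_\lambda$ of the hidden variables in three steps.

1. Add $\lambda\gamma_k$ to $y^{C_k}$. This changes (10) only at vertices of $\gamma_k$. The changes sum to $\lambda\langle\varphi,\gamma_k\rangle=\lambda\sigma_{k+1}$.
2. Cancel these changes by adding to $u^{C_k}$ a function that is supported on $\gamma_k$ and vanishes on its last edge. Solving backward along the path determines this function uniquely. Its value on the first edge is $\lambda\sigma_{k+1}$.
3. Add $\lambda\sigma_{k+1}\gamma_k$ to $g^{C_k}$. This restores the first-end reading.

No tagged entry changes, and all time-1 readings are preserved. Readings (10) of levels above $k$ do not involve the modified variables. Those of level $k$ are preserved by construction. Those of lower levels arrive after time $T-k$.

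Thus all observations and actions up to and including time $T-k$ are unchanged, even for a centralized policy. In particular, $\varphi$ and $\sigma_{k+1}$ are unchanged. The increments are linear in $\lambda$, so the maps $\Phi_\lambda$ form an action of $(\mathbb F,+)$ on the uniformly distributed hidden variables.

Under $\Phi_\lambda$, the value $\sigma_k$ increases by $\lambda\sigma_{k+1}$. This follows from (9) when $k\ge1$, and from $e_0\in\gamma_0$ when $k=0$. Every orbit on which $\sigma_{k+1}\ne0$ therefore has $|\mathbb F|$ points, exactly one of which has $\sigma_k=0$. Hence
$$\mathbb P(\sigma_k=0,\ \sigma_{k+1}\ne0)\le1/|\mathbb F|. \tag{12}$$

By (11) and (12), $\mathbb P(\sigma_0=0)\le T/|\mathbb F|\le1/8$. Removing the conditioning, $e_0$ is rewarded with probability at most $1/8+1/9<1/4$.

This applies to $N/2$ sites. The total loss is therefore at least $3N/8\ge3n/32>n/11$. ∎
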